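# Recovering the Communities of Stubborn Agents from Noisy Gossip Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that recover communities from gossip opinion dynamics either assume the labels of the stubborn agents or leave them unestimated. We ask how long a trajectory must be to reveal these labels. The network has $n$ agents in two communities, and a positive fraction of the agents are stubborn, with known random states. Without observation noise, $O(n\ln n)$ steps suffice. We prove that Gaussian noise of any fixed variance raises the required length to $\exp(\Theta(n^{1/4}))$. When the observer also sees which regular agents interact, we find the exact constant in the exponent and show that the transition is all-or-nothing at every opinion value. Above an explicit local threshold, all stubborn agents near that value are labeled correctly. Below it, no estimator does better on them than one that ignores the trajectory. The threshold is set by the local entropy of the labels, and for equal-sized communities it does not depend on the strength of the community structure.

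## 1 Introduction

Stubborn agents model media and opinion leaders. Their states never move, so the community of a stubborn agent can be seen only through its effect on other agents. Xing, He, Fang and Johansson [1] recover the communities of the regular agents from one gossip trajectory, and they observe that their method tolerates observation noise. The labels of the stubborn agents come from side information: their Assumption 3 supplies, for each stubborn agent, a regular agent of the same community. We ask how much noisy data is needed to replace this assumption.

### 1.1 Related work

We first discuss inference for gossip dynamics, and then the sources of our techniques.

The paper [2] shows that stubborn agents cause persistent opinion fluctuations. The papers [3, 4] estimate influence networks from steady states and from partial observations. For the two-block model, [1] bounds the sample complexity of recovering the regular labels. The paper [5] extends recovery to stochastic block models, again for regular agents only. We know of no earlier bound on the time needed to recover stubborn labels.

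Stretched-exponential sample complexities occur in population recovery [6, 7] and in mean-based trace reconstruction [8, 9]. We borrow from these works the reduction to the size of an exponential sum at low frequencies. They treat independent samples and equally spaced exponents, and obtain the order of the exponent from estimates such as those of [10]. Here the data form one dependent trajectory, the exponents are random, and we obtain the leading constant.

Our capacity count parallels the entropy of analytic functions in [11]. The passage from a capacity bound to a statement about single labels follows the area-theorem argument of coding theory [12]. All-or-nothing transitions are known in sparse regression [13].

### 1.2 Contributions

1. We determine exactly which stubborn labels can be recovered from $T=\exp(\Theta(n^{1/4}))$ noisy steps, when the interactions of the regular agents are logged (Theorem 1). The lower bound also holds without the log.
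2. We prove that $\exp(O(n^{1/4}))$ steps suffice without the log (Theorem 2). Hence the exponent $1/4$ is the same in both observation models. We do not determine the leading constant without the log.
3. The proofs use a sharp separation bound for exponential sums with random exponents (Lemma 2), and a bound on the information in a whole noisy trajectory (Lemma 4).

### 1.3 Outline

Section 2 formulates the problem, and Section 3 analyzes the model. Section 4 gives the algorithm, Section 5 states the main results, and Section 6 concludes. The longer proofs are in the appendices.

**Notation.** Let $\iota=\sqrt{-1}$ and $\mathbb N=\{0,1,\dots\}$. For a signed measure $\mu$, let $\hat\mu(\omega)=\int e^{\iota\omega x}\mu(dx)$. The positive constants $c,C$ do not depend on $n$ and may change between lines. "W.h.p." means with probability tending to one as $n\to\infty$. Entropies are in nats.

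## 2 Problem Formulation

### 2.1 Gossip model with stubborn agents

We use the model of [1]. There are $n_r$ regular agents and $n_s$ stubborn agents, with $n=n_r+n_s$. Agent $i$ has a label $\mathcal C(i)\in\{1,2\}$. Community $k$ has $n_k=n_{rk}+n_{sk}$ members.

At each step one pair $\{i,j\}$ meets, independently of the past. The pair has probability $w_{ij}=w_s$ if the two labels agree and $w_{ij}=w_d$ otherwise. A regular agent $i$ that meets $j$ at step $t$ moves to
$$X_i(t)=qX_i(t-1)+pX_j(t-1),\qquad p=1-q .$$
Other regular agents keep their states, and a stubborn agent $j$ always has state $z_j$. A meeting of a regular agent with a stubborn agent is called a *stubborn meeting*.

**Assumption 1.**

(i) The numbers $q\in(0,1)$ and $\varrho=w_s/w_d\in(0,\infty)\setminus\{1\}$ are fixed. Also $n_{rk}/n\to\alpha_k>0$ and $n_s/n\to\alpha_s>0$.

(ii) The pairs $(\mathcal C(j),z_j)$ of the stubborn agents are i.i.d., with $\mathbb P\{\mathcal C(j)=k,\ z_j\in dz\}=f_k(z)\,dz$ on $[0,1]$. The functions $f_1,f_2$ are positive and Lipschitz.

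(iii) The initial regular states are deterministic and lie in $[0,1]$.

### 2.2 Observations

Fix $\sigma>0$. For every regular $i$ and $1\le t\le T$, the observer sees
$$Y_i(t)=X_i(t)+\sigma\zeta_i(t),$$
where the $\zeta_i(t)$ are independent standard Gaussian variables. The observer knows the parameters, the initial states, the $z_j$, the regular labels and $n_{s1}$. In the *logged* model, the observer also learns at each step which regular agents belong to the selected pair. The identity of a stubborn partner is never shown.

**Problem.** How large must $T$ be to recover the labels of the stubborn agents?

**Remark 1.** If $\sigma=0$, a stubborn meeting reveals the partner's state $(X_i(t)-qX_i(t-1))/p$, and hence its identity. In $Cn\ln n$ steps, every stubborn agent meets order $\ln n$ regular agents, with a bias determined by its label. Hoeffding's inequality then gives exact recovery w.h.p.

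## 3 Model Analysis

A regular agent of community $k$ has a meeting with probability $d_k=(n_k-1)w_s+n_{3-k}w_d$ per step. It has a stubborn meeting with probability $b_k=n_{sk}w_s+n_{s,3-k}w_d$. Put $\beta_k=\alpha_k+\alpha_s\int f_k$. We work on the event $|n_{sk}/n_s-\int f_k|\le n^{-1/3}$, which holds w.h.p. On it, $b_k\asymp1/n$ and
$$nd_k\to D_k:=\frac{2(\varrho\beta_k+\beta_{3-k})}{\varrho(\beta_1^2+\beta_2^2)+2\beta_1\beta_2}.$$
Let $D=\min\{D_1,D_2\}$ and $f=f_1+f_2$. The threshold will be expressed through
$$\kappa_*=\frac{\sigma}{p}\sqrt{\frac Dn},\qquad H(z)=\sum_{k=1}^2f_k(z)\ln\frac{f(z)}{f_k(z)} .$$

A *labeling* assigns labels to the stubborn agents and has the correct value of $n_{s1}$. The law of the log is the same under all labelings. Given the log, the partners' states at stubborn meetings are independent. For a regular agent $i$ of community $k$, their law is $\nu_k^{\mathcal C}=b_k^{-1}\sum_{j\text{ stubborn}}w_{ij}\delta_{z_j}$. For two labelings $\mathcal C,\mathcal C'$,
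$$\nu_k^{\mathcal C}-\nu_k^{\mathcal C'}=\lambda_k\mu,\qquad \mu=\sum_j\big(\mathbb I_{[\mathcal C(j)=1]}-\mathbb I_{[\mathcal C'(j)=1]}\big)\delta_{z_j},\qquad|\lambda_k|\asymp\frac1n. \tag{1}$$
The measure $\mu$ has mass zero, and $|\hat\mu(\omega)|\le n\min\{1,|\omega|\}$.

Let $A(t)$ be the matrix by which step $t$ acts on the regular states. A meeting of regular agents $i,j$ lowers $\|v\|^2$ by $2pq(v_i-v_j)^2$, and a stubborn meeting of $i$ lowers it by $(1-q^2)v_i^2$. Hence
$$\mathbb E\|A(t)v\|^2\le(1-c/n)\|v\|^2. \tag{2}$$
So the process has a two-sided stationary version. After $n^2$ steps, any trajectory is within $e^{-cn}$ of it in mean, when both are driven by the same meetings.

In Lemmas 1 and 2, $\kappa\asymp n^{-1/2}$ and $K\asymp n^{1/4}$ are arbitrary. Let $\mathsf k(x)=\operatorname{sech}(\pi x/4\kappa)$, whose Fourier transform is $4\kappa\operatorname{sech}(2\kappa\omega)$. With $F(x)=\mu((-\infty,x])$, define
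$$\|\mu\|_\kappa^2=\iint\mathsf k(x-y)F(x)F(y)\,dx\,dy=\frac{2\kappa}\pi\int\frac{|\hat\mu(\omega)|^2}{\omega^2\cosh2\kappa\omega}\,d\omega .$$
For $P>0$, let $\Omega_P=(2\pi/P)(\mathbb N+\frac12)$.

**Lemma 1 (Sampling).** *Let $\mu$ be as in (1), supported in a fixed interval of length less than $P$. If $|\hat\mu(\omega)|\le e^{\kappa\omega-K/2+o(K)}$ uniformly on $\Omega_P\cap[0,K/2\kappa]$, then $\|\mu\|_\kappa\le e^{-K/2+o(K)}$.*

*Proof.* Replace $\mathsf k$ by $\sum_{m\in\mathbb Z}(-1)^m\mathsf k(\cdot+mP)$. This changes the double integral by $O(e^{-c\sqrt n})$. By Poisson summation, the new integral equals
$$\frac{8\kappa}P\sum_{\omega\in\Omega_P}\frac{|\hat\mu(\omega)|^2}{\omega^2\cosh 2\kappa\omega}.$$
Use the hypothesis for $\omega\le K/2\kappa$, and $|\hat\mu|\le n$ for larger $\omega$. □

The next lemma concerns $N\asymp n$ agents distributed as in Assumption 1(ii), with $[0,1]$ replaced by any fixed subinterval $I$. Divide $I$ into equal cells of width $h=(1+o(1))2\pi\kappa/K$. Call a labeling *admissible* if, in every cell and for $k=1,2$, it gives label $k$ to at most $(1+1/\ln n)N\int_{\rm cell}f_k$ agents. Since $Nh\asymp n^{1/4}$, Chernoff's inequality shows that the true labeling is admissible w.h.p.

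**Lemma 2 (Separation).** *Let $J\subset I$ be a closed interval with*
$$\limsup_{n\to\infty}\ 8\pi\kappa NK^{-2}\max_JH<1 .$$
*There is $\delta>0$ such that, w.h.p., every admissible $\mathcal C'$ with $\|\mu\|_\kappa\le e^{-(1-\delta)K/2}$ agrees with the true labeling $\mathcal C$ on all agents with state in $J$.*

*Proof.* See Appendix A. □

The last two lemmas limit what a trajectory can reveal.

**Lemma 3 (Response energy).** *Let $v(0)$ be a coordinate vector and $v(t)=A(t)v(t-1)$. For every $\delta>0$,*
$$\mathbb E\exp\Big\{(1-\delta)\frac Dn\sum_{t\ge0}\|v(t)\|^2\Big\}=O(1).$$

**Lemma 4 (Indistinguishability).** *Fix $\delta\in(0,1)$ and a closed interval $J\subset(0,1)$, and let $\ln T=O(n^{1/4})$. W.h.p., for all pairs of labelings that agree outside $J$, the total variation distance between their laws of the logged data satisfies*
$$\mathrm{TV}^2\le n^CT\,\|\mu\|^2_{(1-\delta)\kappa_*}+o(1),$$
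*with a uniform $o(1)$ term.*

*Proof of Lemmas 3 and 4.* See Appendix B. □

## 4 Recovery Algorithm

The algorithm waits for long periods in which one regular agent meets nobody, and averages the noise over these periods. Fix a regular agent $i$ in a community with $D_k=D$, and write $d,b,\nu$ for $d_k,b_k,\nu_k$.

**Algorithm 1 (Logged recovery).**

*Input:* the logged data of length $T=\lceil e^K\rceil$. *Output:* a labeling.

1. Cut time into blocks of $2n^2$ steps. Set $m=\lceil\ln n/\ln(1/q)\rceil$.
2. For each $\omega\in\Omega_2\cap[0,K/2\kappa_*]$, set $\xi=\omega/p$ and $g=\lceil\sigma\xi/\sqrt d\,\rceil$. Carry out Steps 3 and 4.
3. For $r=0,1$, select the blocks whose first $n^2$ steps are followed by $m-r$ consecutive stubborn meetings of $i$, and then by $g$ steps without a meeting of $i$. Let $\bar Y$ be the average of $Y_i$ over these $g$ steps. Let $\tilde\Psi_r$ be the mean, over the selected blocks, of
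$$\exp\{\iota q^r\xi\bar Y+\sigma^2q^{2r}\xi^2/2g\}.$$
4. Let $\tilde\nu(\omega)$ be the projection of $\tilde\Psi_0/\tilde\Psi_1$ onto the unit disk, or zero if the ratio is undefined.
5. Return an admissible $\mathcal C'$ that minimizes $\max_\omega e^{-\kappa_*\omega}|\hat\nu^{\mathcal C'}(\omega)-\tilde\nu(\omega)|$. Admissibility refers to the parameters $\kappa_*$ and $K$.

**Remark 2.** A quiet period of length $g$ has probability about $e^{-dg}$. Removing the remaining noise at frequency $\xi$ costs a factor $e^{\sigma^2\xi^2/g}$ in sample size. The best choice of $g$ makes the total cost $e^{2\kappa_*\omega}$. Thus $e^K$ steps carry about $K^2/8\pi\kappa_*$ nats per unit length of the opinion axis, whereas the labels have $n_sH(z)$ nats per unit length. The next section shows that this comparison is exact.

## 5 Sample Complexity Analysis

**Theorem 1 (Sharp local threshold).** *Suppose that Assumption 1 holds. Fix $\tau>0$, and let*
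$$T=\lceil e^K\rceil,\qquad K=\sqrt{8\pi\kappa_*n_s\tau}.$$

*(i) Let $J\subset[0,1]$ be a closed interval on which $H<\tau$. W.h.p., Algorithm 1 correctly labels every stubborn agent with state in $J$.*

*(ii) Every estimator $\hat{\mathcal C}$, with or without the log, satisfies*
$$\limsup_{n\to\infty}\frac1{n_s}\mathbb E\,\big|\{j:H(z_j)>\tau,\ \hat{\mathcal C}(j)=\mathcal C(j)\}\big|\le\int_{\{H>\tau\}}\max\{f_1,f_2\}\,dz .$$

*Proof.* See Appendix C. □

**Remark 3.** The bound in (ii) is attained by guessing each label from $z_j$ alone. Together, (i) and (ii) place the threshold for exact recovery in the logged model at
$$\ln T=(1+o(1))\Big(\frac{8\pi\sigma\alpha_s\sqrt D}{1-q}\,\max_zH(z)\Big)^{1/2}n^{1/4}.$$
If $\beta_1=\beta_2$, then $D=2$, and the ratio $w_s/w_d$ drops out. If moreover $q=\frac12$ and $f_1=f_2=\frac12$, the threshold is about $7.02\sqrt{\sigma\alpha_s}\,n^{1/4}$. In this example the best accuracy jumps there from one half to exact recovery.

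Without the log, quiet periods cannot be identified with certainty, because a meeting between agents with close states is invisible. The next result shows that this does not change the order of the exponent.

**Theorem 2 (Recovery without the log).** *Under Assumption 1, there are a constant $C$ and an estimator that uses no log and recovers all stubborn labels w.h.p. from $T=\lceil\exp(Cn^{1/4})\rceil$ steps.*

*Proof.* See Appendix D. □

## 6 Conclusion and Future Work

Under Gaussian observation noise, recovering the labels of the stubborn agents takes $\exp(\Theta(n^{1/4}))$ steps. With a log of the regular agents' interactions, the transition is sharp at every opinion value. Two questions remain open. One is whether the same constant can be reached without the log. The other is whether the exhaustive search over labelings in our estimators can be replaced by a computation that is polynomial in $T$.

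## Appendix A. Proof of Lemma 2

Choose $\delta>0$ and a neighborhood $J^+$ of $J$ in $I$ such that $NhH\le(1-4\delta)K/4$ on $J^+$ for large $n$. Put $\varepsilon=e^{-(1-\delta)K/2}$. We have
$$\ln\binom{m_1+m_2}{m_1}\le\sum_km_k\ln\frac{m_1+m_2}{m_k},$$
and the right side is increasing and homogeneous in $(m_1,m_2)$. So admissible labelings have at most $e^{(1-4\delta)K/4+o(K)}$ restrictions to a cell in $J^+$.

Condition on the true labels and on the cell of each agent. This determines the admissible labelings. The states remain independent, with densities at most $C/h$. W.h.p. they are $n^{-3}$-separated, and we only count outcomes with this property.

**Step 1: a determinant bound.** Let $u_1<\dots<u_m$ be cell centers, and let $x_l$ lie in the cell of $u_l$. In this step, measure distances in units of $4\kappa/\pi$. A cell then has width $\eta=(1+o(1))\pi^2/2K$. Cauchy's determinant formula gives
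$$\det[\operatorname{sech}(x_l-u_{l'})]=\frac{\prod_{l<l'}\sinh(x_{l'}-x_l)\sinh(u_{l'}-u_l)}{\prod_{l,l'}\cosh(x_l-u_{l'})}>0. \tag{3}$$
In particular, $\Sigma=[\operatorname{sech}(u_l-u_{l'})]$ has determinant $\prod_{l<l'}\tanh^2(u_{l'}-u_l)$. Also
$$\sum_{r\ge1}\ln\coth r\eta\le\frac1\eta\int_0^\infty\ln\coth x\,dx=\frac{\pi^2}{8\eta}=(1+o(1))\frac K4. \tag{4}$$
Therefore $[\Sigma^{-1}]_{ll}=\prod_{l'\ne l}\coth^2(u_{l'}-u_l)\le e^{K+o(K)}$, and $\|\Sigma^{-1}\|\le e^{2K}$.

Divide (3) by $\sqrt{\det\Sigma}$. The diagonal factors contribute at least $2^{-m}$. A pair $l<l'$ whose cells are $r$ apart contributes
$$\frac{(1-e^{-2(x_{l'}-x_l)})(1+e^{-2r\eta})}{(1+e^{-2(x_{l'}-u_l)})(1+e^{-2(u_{l'}-x_l)})}.$$
For $r=1$ and separated points, this is at least $n^{-3}$. For $r\ge2$ it is at least
$$\tanh((r-1)\eta)\,\frac{1+e^{-2r\eta}}{1+e^{-2(r-1)\eta}}.$$
These lower bounds are less than one, and the last fraction telescopes over $r\ge2$ to at least $\frac12$. For fixed $l$, each $r$ occurs at most once. Returning to the original units, (4) gives
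$$\det[\mathsf k(x_l-u_{l'})]\ge e^{-mK/4-o(mK)}\sqrt{\det\Sigma}. \tag{5}$$

**Step 2: one competing labeling.** Let $B$ be a union of consecutive cells. Let $B^+$ extend it by $\lceil n^{-1/5}/h\rceil$ cells on each side, within $I$, and suppose $B^+\subset J^+$. Write $\mu=\sum_ja_j\delta_{z_j}$. Let $e(B)$ be the number of cells of $B$ that contain an agent with $a_j\ne0$.

Fix the restriction of $\mathcal C'$ to $B^+$, and fix the sum $M$ of the $a_j$ to the left of $B^+$. Suppose $m=e(B)\ge1$. Pick one disagreeing agent in each of these $m$ cells. Denote their states by $x_l$ and the cell centers by $u_l$, and condition on all other states.

With $\Lambda(x)=\int_x^\infty\mathsf k$, put
$$y_l=\int F(x)\mathsf k(x-u_l)\,dx=\sum_ja_j\Lambda(z_j-u_l),\qquad\tilde y_l=4\kappa M+\sum_{z_j\in B^+}a_j\Lambda(z_j-u_l).$$
The kernel $\mathsf k$ is positive definite, so Cauchy–Schwarz gives $y^T\Sigma^{-1}y\le\|\mu\|_\kappa^2$. Also $|y_l-\tilde y_l|\le e^{-cn^{0.3}}$. Suppose that some labeling with the fixed data has $\|\mu\|_\kappa\le\varepsilon$. Then $\tilde y^T\Sigma^{-1}\tilde y\le4\varepsilon^2$, so $\tilde y$ lies in an ellipsoid of volume at most $(4\varepsilon)^m\sqrt{\det\Sigma}$.

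Up to column signs, the Jacobian matrix of $x\mapsto\tilde y$ is $[\mathsf k(x_{l'}-u_l)]$. Each column depends on one coordinate only. By multilinearity and (3), the average of this matrix along any segment in the product of the cells is nonsingular. Hence the map is injective there. A change of variables and (5) bound the probability of the event by
$$(C\varepsilon/h)^me^{mK/4+o(mK)}=e^{-(1-2\delta)mK/4+o(mK)}.$$

**Step 3: union bound.** Consider choices of $B$, $M$ and the restriction with $e(B)=m$ and $e(B^+)\le(1+\delta)m$. There are at most $e^{(1+\delta)(1-4\delta)mK/4+o(mK)}$ of them. Since $(1+\delta)(1-4\delta)<1-2\delta$, the sum of the probabilities over $m\ge1$ tends to zero.

Thus, w.h.p., every admissible $\mathcal C'$ with $\|\mu\|_\kappa\le\varepsilon$ satisfies $e(B^+)\ge(1+\delta)e(B)$ for all such $B$. If $\mathcal C'$ had an error in $J$, we could start at that cell and enlarge $\lceil\ln^2n\rceil$ times without leaving $J^+$. This would give more than $n$ erroneous cells, which is impossible. □

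## Appendix B. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** We have $v(t)\ge0$ and $\|v(t)\|_1\le1$, and $\|v(t)\|$ is nonincreasing. Fix a small $a>0$.

While $\|v\|^2>a$, some entry exceeds $a$, and at most $2/a$ entries exceed $a/2$. So, with probability at least $(1-\delta/2)D/n$ per step, the agent with the largest entry meets a stubborn agent or an agent with entry at most $a/2$. Such a meeting lowers $\|v\|^2$ by at least $pqa^2/2$. The duration of this phase is therefore dominated by a sum of boundedly many geometric variables with that success probability. Its exponential moment of order $(1-\delta)D/n$ is bounded.

Once $\|v\|^2\le a$, let $S$ be the remaining sum of the $\|v(t)\|^2$. By (2), the expected remaining sum is at most $an/c$ from any later state. Expanding $S^k$ over ordered times and conditioning successively gives $\mathbb ES^k\le k!(an/c)^k$; this is Khas'minskii's argument. Hence $\mathbb Ee^{DS/n}\le2$ when $a$ is small. □

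**Proof of Lemma 4.** For $\theta\in[0,1]$, draw the partners' states from $\nu_{k,\theta}=(1-\theta)\nu_k^{\mathcal C}+\theta\nu_k^{\mathcal C'}$. Let $\mathcal I_\theta$ be the Fisher information of the logged data about $\theta$. Then $\mathrm{TV}\le\frac12\int_0^1\sqrt{\mathcal I_\theta}\,d\theta$.

Condition on the log. The observation vector is
$$Y=y_0+\sum_tZ_tV_t+\sigma\zeta .$$
Here $y_0$ is known, $t$ runs over the stubborn meetings, and the $Z_t$ are the partners' states. The vector $V_t$ is $p$ times the response $(v(0),v(1),\dots)$ of Lemma 3, started at time $t$ and truncated at $T$. All atoms of $\nu_{k,\theta}$ have mass of order $1/n$, so the score $S_t$ of $Z_t$ is bounded. The score of $Y$ is $S=\mathbb E\{\sum_tS_t\mid Y\}$.

Put
$$U_t=Z_t+\sigma\langle\zeta,V_t\rangle/\|V_t\|^2,\qquad\psi_t=\mathbb E\{S_t\mid U_t\}.$$
The vector $Y$ is a function of $U_t$ and of variables independent of $(Z_t,U_t)$. Hence $\mathbb ESS_t=\mathbb ES\psi_t$. Summing over $t$ and applying Cauchy–Schwarz gives $\mathbb ES^2\le\mathbb E(\sum_t\psi_t)^2$.

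Gebelein's inequality [14] states that centered functions of two standard Gaussian variables with correlation $r$ have correlation at most $|r|$ in absolute value. After averaging over $Z_t$ and $Z_{t'}$, it yields
$$|\mathbb E\psi_t\psi_{t'}|\le C\,\frac{|\langle V_t,V_{t'}\rangle|}{\|V_t\|\|V_{t'}\|}\qquad(t\ne t').$$
If $|t-t'|>n^2$, then (2) and $\|V_t\|\ge p$ show that the right side has mean at most $e^{-cn}$ over the log. For closer pairs use Cauchy–Schwarz. Thus
$$\mathcal I_\theta\le3n^2T\max_t\mathbb E\psi_t^2+T^2e^{-cn}, \tag{6}$$
where the expectation now includes the log.

Let $\varphi_s$ be the $N(0,s^2)$ density. Given the log,
$$\mathbb E\psi_t^2=\int\frac{(\lambda_k\mu*\varphi_s)^2}{\nu_{k,\theta}*\varphi_s},\qquad s=\sigma/\|V_t\|.$$
By conditional Jensen, this is nonincreasing in $s$. We may therefore replace $s$ by $\sigma/(p\sqrt G)$, where $G=\max\{n,\sum_{u\ge0}\|v(u)\|^2\}$. By Lemma 3, the event $G>n^{3/2}$ contributes $O(e^{-c\sqrt n})$.

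On the complementary event, $cn^{-3/4}\le s\le Cn^{-1/2}$. W.h.p. every point of $[0,1]$ is within $C\ln n/n$ of a stubborn state, so the denominator is at least $c/n$ on $[0,1]$. Outside $[0,1]$, the bounded score and the support of $\mu$ in $J$ make the integral $O(e^{-cn})$. By Plancherel, the whole integral is at most
$$Cn\int|\hat\mu|^2e^{-s^2\omega^2}d\omega+O(e^{-cn}).$$
With $\gamma=(1-\delta/2)^2D/n$, we have $s^2\omega^2+\gamma G\ge2(1-\delta/2)\kappa_*|\omega|$. Lemma 3 gives $\mathbb Ee^{\gamma G}=O(1)$. Therefore
$$\mathbb E\psi_t^2\le Cn\int|\hat\mu|^2e^{-2(1-\delta/2)\kappa_*|\omega|}d\omega+O(e^{-c\sqrt n})\le n^C\|\mu\|_{(1-\delta)\kappa_*}^2+O(e^{-c\sqrt n}).$$
Insert this into (6). □

## Appendix C. Proof of Theorem 1

**Part (i).** Let $\phi$ be the stationary characteristic function of $X_i$, and put
$$\Psi_r=\phi(q^m\xi)\prod_{l=r}^{m-1}\hat\nu(q^l\omega),\qquad r=0,1.$$
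Then $\Psi_0/\Psi_1=\hat\nu(\omega)$.

A block is selected with probability $b^{m-r}(1-d)^g=e^{-\kappa_*\omega-o(K)}$, independently of the other blocks. So w.h.p. there are $e^{K-\kappa_*\omega-o(K)}$ selected blocks for every $\omega$ and $r$. In a selected block,
$$\bar Y=q^{m-r}X_i+p\sum_{l<m-r}q^lZ_l+N(0,\sigma^2/g).$$
Here $X_i$ is the state after the first $n^2$ steps, and the $Z_l$ are independent with law $\nu$.

Condition on which blocks are selected. By (2), each term in Step 3 has mean $\Psi_r+O(e^{-cn})$ given the earlier blocks. Its modulus is at most $e^{\kappa_*\omega/2+o(K)}$. Azuma's inequality gives, w.h.p. and for all $\omega,r$,
$$|\tilde\Psi_r-\Psi_r|\le e^{\kappa_*\omega-K/2+o(K)}.$$

We next bound $\Psi_1$ from below. Since $q^m\xi\to0$, we have $|\phi(q^m\xi)|\ge\frac12$. For $0\le\omega'\le1$, we have $|\hat\nu(\omega')|\ge\cos1$. For $\omega'>1$, condition on all labels and on all states except one state $z_j$. The event $|\hat\nu(\omega')|<n^{-3}$ confines $e^{\iota\omega'z_j}$ to an arc of length $O(n^{-2})$, so it has probability $O(n^{-2})$. Only $O(n^{3/4}\ln n)$ frequencies occur. Hence, w.h.p., $|\Psi_1|\ge\frac12n^{-3m}=e^{-o(K)}$ for all $\omega$.

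It follows that $|\tilde\nu(\omega)-\hat\nu(\omega)|\le e^{\kappa_*\omega-K/2+o(K)}$. The true labeling is admissible w.h.p. By Step 5 and (1), the measure $\mu$ comparing it with the output satisfies the hypothesis of Lemma 1. Lemma 2 completes the proof.

**Part (ii).** Fix $\epsilon>0$ and a small $\delta>0$. Let $J\subset(0,1)$ be a closed interval with $\min_JH\ge\tau+\epsilon$ and $\min_JH\ge(1-\delta)\max_JH$. Reveal which agents have states in $J$, and reveal the labels of all other agents. W.h.p. the number of agents in $J$ is $N=(1+o(1))n_s\int_Jf$. Set
$$\kappa=(1-\delta)\kappa_*,\quad K'=(1+\delta)K,\quad P=(1+\delta)|J|,\quad\tau'=\frac{K'^2}{8\pi\kappa n_s}=\frac{(1+\delta)^2}{1-\delta}\tau.$$

*Reduction to a Gaussian channel.* Let $U$ consist of the number of agents in $J$ with label 1, together with the variables
$$\sum_{z_j\in J}\mathbb I_{[\mathcal C(j)=1]}e^{\iota\omega z_j}+e^{\kappa\omega-K'/2}(\zeta_\omega+\iota\zeta'_\omega),\qquad\omega\in\Omega_P\cap[0,K'/2\kappa].$$
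The noises are independent standard Gaussians. Call a labeling *consistent* if it has the right count and all its residuals are at most $ne^{\kappa\omega-K'/2}$. The true labeling is consistent w.h.p.

By Lemmas 1 and 4, any two consistent labelings give data laws with $\mathrm{TV}^2\le e^{K-K'+o(K)}+o(1)=o(1)$. An observer of $U$ can thus simulate the logged data, up to total variation $o(1)$, from any consistent labeling. It suffices to bound estimators that see only $U$, the states and the revealed labels.

*Information about one label.* Consider this channel with $N'\le N$ i.i.d. agents in $J$. Let $I_{N'}$ be the mutual information between their labels and $U$, given their states. By the chain rule, $I_{N'}-I_{N'-1}$ is the information that $U$ carries about one label, given the states. This is nonincreasing in $N'$, because another agent adds an independent term to $U$.

The capacity bound for Gaussian channels gives
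$$I_N\le\ln(n+1)+\sum_\omega\ln\big(1+n^2e^{K'-2\kappa\omega}\big)\le(1+\delta)\tau'n_s|J|+o(n).$$
Let $N_0=\lfloor(1-\delta)\tau'n_s\int_Jf/\max_JH\rfloor$. Apply Lemmas 1 and 2 with $I=J$, parameters $\kappa,K'$, and densities $f_k/\int_Jf$. They show that $U$ determines $N_0$ labels w.h.p. By Fano's inequality,
$$I_{N_0}\ge N_0\frac{\int_JH}{\int_Jf}-o(n)\ge(1-\delta)^2\tau'n_s|J|-o(n).$$
For small $\delta$, we have $N-N_0\ge c_\epsilon n_s|J|$, where $c_\epsilon>0$ does not depend on $\delta$ or $J$. Consequently,
$$I_N-I_{N-1}\le\frac{I_N-I_{N_0}}{N-N_0}\le\frac{3\delta\tau'}{c_\epsilon}+o(1).$$
By Pinsker's inequality, each label in $J$ is guessed correctly with probability at most
$$\frac{\int_J\max\{f_1,f_2\}}{\int_Jf}+O_\epsilon(\sqrt\delta)+o(1).$$
Cover $\{H>\tau+\epsilon\}$, up to arbitrarily small measure, by finitely many disjoint intervals $J$ of this kind. Let $n\to\infty$, then $\delta\to0$, and then $\epsilon\to0$. □

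## Appendix D. Proof of Theorem 2

Put $\kappa=n^{-1/2}$ and $K=C_0n^{1/4}$, with $C_0$ large. By Lemma 2, w.h.p. every admissible $\mathcal C'\ne\mathcal C$ has $\|\mu\|_\kappa\ge e^{-K/2}$. For a real array $h$ indexed by regular agents and times $0\le t<n^2$, let
$$\Delta(h)=\mathbb E_{\mathcal C}e^{\iota\langle h,X\rangle}-\mathbb E_{\mathcal C'}e^{\iota\langle h,X\rangle},$$
where both processes are stationary.

**Proposition 1.** *W.h.p., for every admissible $\mathcal C'\ne\mathcal C$, there is $h$ with $\|h\|^2\le CK$ and $|\Delta(h)|\ge e^{-3K}$.*

This implies the theorem. For each pair of admissible labelings, fix such an $h$ if one exists. Cut time into blocks of $2n^2$ steps, and average $\exp\{\iota\langle h,Y\rangle+\sigma^2\|h\|^2/2\}$ over the second halves of the blocks. By (2) and Azuma's inequality, $e^{O(K)}$ blocks estimate all of these at most $4^n$ expectations within $e^{-3K}/3$, w.h.p. The true labeling is then the only admissible one that matches every estimate to this accuracy.

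To prove the proposition, fix a regular agent $i$, and write $d,b,\nu,\lambda$ for the quantities of its community. We first show that its partners' states are well spread.

**Lemma 5.** *Let $\Phi_t(\omega)=d^{-1}\sum_{j\ne i}w_{ij}e^{\iota\omega X_j(t)}$, where the sum includes the stubborn agents. W.h.p., the stationary process under $\mathcal C$ satisfies, for every $1\le|\omega|\le n$,*
$$\mathbb P\big\{|\Phi_t(\omega)|>C(|\omega|^{-1}+n^{-1/3})\big\}\le e^{-n^{0.3}}.$$

*Proof.* Integration by parts and Hoeffding's inequality on a fine grid give, w.h.p., $|\hat\nu_k(\omega)|\le C/|\omega|+n^{-1/3}$ for all $|\omega|\le n$.

Let $F_k(\omega,t)$ be the average of $e^{\iota\omega X_j(t)}$ over the regular agents of community $k$. Then
$$F_k(\omega,t+1)=(1-d_k)F_k(\omega,t)+d_kF_k(q\omega,t)\Phi^k(p\omega,t)+O(n^{-2})+\Xi_{t+1}.$$
Here $\Xi_{t+1}=O(1/n)$ is a martingale difference. The function $\Phi^k$ is a fixed convex combination of $F_1,F_2,\hat\nu_k$, in which $\hat\nu_k$ has weight at least a constant $s_0>0$. Iterate $n^2$ times and apply Azuma's inequality. Outside an event of probability $O(e^{-cn^{1/3}})$,
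$$|F_k(\omega,t)|\le\max_{t-n^2\le t'<t}|F_k(q\omega,t')|\,|\Phi^k(p\omega,t')|+n^{-1/3}. \tag{7}$$
By a union bound, we may use (7) at the last $n^3$ times and at all frequencies $q^lp^{l'}\omega$ of modulus at least one.

Above a constant frequency, $|\Phi^k|\le1-s_0/2$. Boundedly many iterations of (7) then give $|F_k|\le q$, and hence $|\Phi^k|\le q$, above a larger constant frequency. With this bound, $O(\ln n)$ iterations give $|F_k(\omega,t)|\le C/|\omega|+n^{-1/3}/p$. Finally, $\Phi_t$ is within $O(1/n)$ of $\Phi^k$ for the community $k$ of $i$. □

**Proof of Proposition 1.** Let $\omega_0=n^{1/8}$.

*Step 1: low frequencies.* Suppose that $|\hat\mu(\omega)|>e^{-2K}$ for some $|\omega|\le\omega_0$. The update rule gives
$$\mathbb Ee^{\iota\omega(X_i(1)-qX_i(0))/p}=(1-d)\mathbb Ee^{\iota\omega X_i(0)}+\sum_{j\ne i\text{ regular}}w_{ij}\mathbb Ee^{\iota\omega X_j(0)}+b\hat\nu(\omega).$$
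So one of these expectations differs between $\mathcal C$ and $\mathcal C'$ by at least $b|\lambda|e^{-2K}/2$. The corresponding array has $\|h\|^2=O(\omega_0^2)=O(K)$, and we are done.

From now on assume that $|\hat\mu(\omega)|\le\varepsilon(\omega):=\min\{e^{-2K},n|\omega|\}$ for $|\omega|\le\omega_0$.

*Step 2: a dominant frequency.* Low frequencies contribute $o(e^{-K})$ to $\|\mu\|_\kappa^2$. Hence $|\hat\mu(\omega)|\ge e^{\kappa\omega-K/2}$ for some $\omega\in[\omega_0,n]$.

Let $\omega_*$ maximize $|\hat\mu(\omega)|\,\omega^{-1-\ln n}e^{-\kappa\omega}$ on $[\omega_0,\infty)$. Then $|\hat\mu(\omega_*)|\ge e^{\kappa\omega_*-K}$. Since $|\hat\mu|\le n$, this implies $N:=\ln n+\kappa\omega_*\le2K$. Maximality gives
$$|\hat\mu(\theta\omega_*)|\le|\hat\mu(\omega_*)|\,|\theta|\,e^{-N(1-|\theta|)}+\varepsilon(\theta\omega_*),\qquad|\theta|\le1. \tag{8}$$

*Step 3: a random array.* Set $c_0=\min\{p,q\}/2$, $\xi=\omega_*/p$, and
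$$\ell=\Big\lfloor\frac n{\ln n}\Big\rfloor,\quad R=\Big\lfloor\frac{c_0N}{300\,d\ell}\Big\rfloor,\quad g=R\ell,\quad G=\Big\lfloor\frac1{4d}\Big\rfloor,\quad\Gamma=\Big\lfloor\frac{c_0\xi}{2R}\Big\rfloor.$$
Consider the time windows $W_-=[1,g]$ and $W_+=[g+G,\,2g+G-1]$. Split $W_-$ into $R$ segments of length $\ell$. Let $\bar x_\pm$ and $\bar x_l$ be the averages of $X_i$ over $W_\pm$ and over segment $l$.

Let $\gamma_1,\dots,\gamma_{R-2}$ be i.i.d. integers with $\mathbb P\{\gamma=k\}=(\Gamma-|k|)_+/\Gamma^2$. Their characteristic function $\chi$ is a normalized Fejér kernel, so it takes values in $[0,1]$. Define $h$, supported on agent $i$, by
$$\langle h,X\rangle=\xi(\bar x_+-q\bar x_-)+\sum_{l\le R-2}\gamma_l(\bar x_{l+2}-\bar x_l).$$
On $W_-$ we have $c_0\le-gh_t/\xi\le1-c_0$. Hence $\|h\|^2\le2\xi^2/g=O(K)$. We will bound the average $\mathbb E_\gamma\Delta(h)$ from below.

*Step 4: averaging suppresses earlier meetings.* For $0\le r\le R$, let $Q_r=\prod_{l\le r-2}\chi(\bar x_{l+2}-\bar x_l)$. We claim that, under $\mathcal C$ and uniformly in $r$,
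$$\mathbb E\{Q_r;\ i\text{ has a meeting in segments }1,\dots,r\}=o\big((1-d)^{r\ell}\big). \tag{9}$$

By Lemma 5, we may discard the event that its bound fails at some time in $[0,g]$ and some frequency $p\gamma$ of modulus at least one. That event has probability $o((1-d)^g)$.

Condition on the meeting times of $i$, and call a segment *active* if it contains one. Suppose that segment $l\in[2,r-1]$ is active and segment $l+1$ is not. Let $t$ be the last meeting time in segment $l$, and let $j$ be the partner. Then $\bar x_{l+1}-\bar x_{l-1}$ equals $pX_j(t-1)$ plus a quantity determined before step $t$. The corresponding factor of $Q_r$ thus has conditional mean at most
$$\mathbb E_\gamma|\Phi_{t-1}(p\gamma)|\le\epsilon_n:=C(\Gamma^{-1}\ln n+n^{-1/3}).$$
These bounds multiply by successive conditioning. Since $\Gamma\asymp\omega_*/(N\ln n)$ and $N^2/\omega_*=O(n^{-1/8}\ln^2n)$, we have $N\epsilon_n\to0$.

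A given set $S$ of active segments has probability $(1-d)^{r\ell}a^{|S|}$, where $a=(1-d)^{-\ell}-1=O(1/\ln n)$. Each maximal run in $S$ earns a factor $\epsilon_n$, unless it ends at $1$ or $r$. Summing over nonempty $S$ gives at most $(1-d)^{r\ell}$ times
$$(1+2a)^2(1+2a\epsilon_n)^R-1.$$
This tends to zero because $aR=O(N)$, which proves (9). In particular, $\mathbb EQ_r\le2(1-d)^{r\ell}$.

*Step 5: telescoping.* In stationarity, $X_i(t)=p\sum_uv_u(t)Z_u$. The sum runs over the times $u$ of all stubborn meetings. The responses $v_u(t)\ge0$ depend only on the log, vanish for $t<u$, and satisfy $p\sum_uv_u(t)=1$. Put $\theta_u=\xi^{-1}\sum_th_tv_u(t)$. Then $|\theta_u|\le1$ and $\sum_u|\theta_u|\le2/p$.

Change the law of the $Z_u$ one at a time. This gives
$$\Delta(h)=\mathbb E\sum_u\lambda_{(u)}\hat\mu(\theta_u\omega_*)e^{\iota\langle h,X^u\rangle}. \tag{10}$$
Here $\lambda_{(u)}$ is the factor in (1) for the regular agent involved. The process $X^u$ uses $\mathcal C$ before $u$, partner state $0$ at $u$, and $\mathcal C'$ after $u$.

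Let $r(u)$ be the number of segments that end before $u$. The variables $\gamma_l$ with $l\le r(u)-2$ do not affect $\theta_u$. Averaging over them produces the factor $Q_{r(u)}$ in term $u$.

Suppose that meeting $u$ involves $i$. Let $u'$ be the next meeting time of $i$, and put
$$L=|W_-\cap[u,u')|+|W_+\setminus[u,u')|.$$
We have $v_u=1$ on $[u,u')$, and $v_u\le\max\{p,q\}=1-2c_0$ afterwards. If meeting $u$ involves another regular agent, then $v_u\le1-2c_0$ at all times. It follows that:

- if the meeting involves $i$ and $L<g/2$, then $|\theta_u|\le1-c_0L/g$;
- in all other cases, $|\theta_u|\le1-c_0/2$.

*Step 6: comparing the terms.* Put
$$M=(b/d)(1-d)^{2g}|\lambda\hat\mu(\omega_*)|.$$
Since $(1-d)^{2g}\ge e^{-c_0N/100}$, we have $M\ge e^{-1.1K}$. The terms $\varepsilon(\theta_u\omega_*)$ from (8) contribute $O(n^3e^{-2K})=o(M)$ in total; for $u<-n^3$ this uses (2). We omit them below and divide the terms of (10) into four classes.

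(a) *Meeting $u$ involves $i$, $L=0$, and $i$ has no meeting in $[1,u)$.* Then $g<u\le g+G$ and $\theta_u=1$. The path $X_i^u$ equals some constant $x$ on $W_-$ and $qx$ on $W_+$, so $\langle h,X^u\rangle=0$. These terms add up to $Gb(1-d)^{2g+G-2}\lambda\hat\mu(\omega_*)$. The modulus of this sum is at least $(\frac3{16}-o(1))M$.

(b) *Meeting $u$ involves $i$, $L=0$, and $i$ has a meeting in $[1,u)$.* An earlier meeting in $W_-$ is controlled by (9). A meeting in $(g,u)$ has probability at most $dG$. These terms total at most $dG(dG+o(1))M=(\frac1{16}+o(1))M$.

(c) *Meeting $u$ involves $i$, and $0<L<g/2$.* Write $L=L_1+L_2$, where $L_1$ is the distance from $u$ to $[g+1,g+G]$ and $L_2=(2g+G-u')_+$. The value $L_1=0$ arises from $G$ times $u$, and each positive value from at most two. For given $u$ and $L_2$, Step 4 bounds the expectation of $Q_{r(u)}$ on this event by
$$3b(1-d)^{2g-L}\,d^{\,\mathbb I_{[L_2>0]}}.$$
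Inequality (8) supplies the factor $e^{-c_0NL/g}\le e^{-300dL}$, and $(1-d)^{-L}\le e^{2dL}$. These terms therefore total at most
$$3M\Big[\Big(dG+\frac2{298}\Big)\Big(1+\frac1{298}\Big)-dG\Big]<\frac M{32}.$$

(d) *All other terms.* Here $|\theta_u|\le1-c_0/2$. By (8) and $\sum_u|\theta_u|\le2/p$, they total at most $C|\lambda\hat\mu(\omega_*)|e^{-c_0N/2}=o(M)$.

Thus $|\mathbb E_\gamma\Delta(h)|\ge M/16\ge e^{-3K}$ for large $n$. Some value of $(\gamma_l)$ gives the required array. □
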